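# The Price of Tempering a Correct Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the likelihood to a power $\alpha<1$ protects a Bayesian posterior against a badly designed prior. We determine what this protection costs when the prior is correct. For every family of densities and every prior, the average Rényi risk of the $\alpha$-posterior after $n$ observations is at most $(I_n-I_k)/(\alpha n-k)$, where $I_k$ is the information about the parameter in $k$ observations and $k$ ranges over an explicit interval. The optimized bound is asymptotically attained, including its constant, for every $\alpha$, every Rényi order in $(0,1)$ and every shape of the information curve. We also show that Doob's consistency theorem survives tempering when the true density has finite KL-divergence from the prior mean. Without this condition it can fail completely: there is a prior whose standard posterior is consistent at every parameter, while all its $\alpha$-posteriors become singular to the truth at every parameter.

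## 1 Introduction

Let $\{p_\theta:\theta\in\Gamma\}$ be a family of probability densities with respect to a $\sigma$-finite measure $\lambda$ on a sample space $\mathcal X$, and let $\pi$ be a prior on $\Gamma$. Both spaces are standard Borel and $p_\theta(x)$ is jointly measurable. No other regularity is assumed. Given independent observations $X_1,\dots,X_n$, the $\alpha$-posterior is obtained by using the $\alpha$-th power of the likelihood in Bayes' formula.

The case for taking $\alpha<1$ is well established. The standard posterior can be inconsistent in Hellinger distance even though the prior charges every KL-ball around the true density [3]. Walker and Hjort [14] showed that tempering repairs this. Zhang [15] proved finite-sample bounds that involve only the prior mass of such balls, and concluded that the $\alpha$-posterior is the safer choice. This approach has since been refined and extended in many directions [1, 4, 9, 10, 12, 17].

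The standard posterior, however, has guarantees of another kind. If the true parameter is drawn from the prior, then its predictions are optimal on average, and Doob's theorem [6, 11] says that it is consistent almost surely. These statements need no condition on the prior. Their proofs rest on the fact that the posterior is a conditional distribution, which the $\alpha$-posterior is not. This leads to a question that we have not found in the literature: *how much does tempering lose when the prior was right all along?*

This paper gives an answer in three parts. First, outside a set of exponentially small prior mass, the $\alpha$-posterior competes with any given sequence of density estimators (Theorem 3.1). Averaging bounds its risk in terms of the learning curve of the standard Bayesian method. Second, this bound is the exact worst case among priors with a given learning curve (Theorem 4.1). Third, Doob's theorem holds for $\alpha$-posteriors under a first moment condition on the log-likelihood of one observation (Theorem 5.1), and no smaller moment suffices (Theorem 5.2). Thus neither the standard nor the tempered posterior is always safer than the other.

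## 2 The subsample formulation of the generalized posterior

We write $\theta$ for the true parameter and $\tau$ for the variable of integration. Under $\mathbf P_\theta$ the observations are i.i.d. with density $p_\theta$. Under $\mathbf P$ the parameter $\theta$ is first drawn from $\pi$. The corresponding expectations are $\mathbf E_\theta$ and $\mathbf E$, and $\mathbf E_\pi$ averages over $\theta\sim\pi$.

For $S\subset\{1,\dots,n\}$ let
$$L_S(\tau)=\prod_{i\in S}p_\tau(X_i),\qquad m_S=\int L_S\,d\pi ,$$
and drop the subscript when $S$ is the whole sample. For $\alpha\in(0,1]$ the $\alpha$-posterior is
$$\pi_n^\alpha(d\tau)=\frac{L(\tau)^\alpha\,\pi(d\tau)}{Z_\alpha},\qquad Z_\alpha=\int L^\alpha d\pi\le m^\alpha .$$
Under $\mathbf P$ the sample has density $m$. The quantities $L_S(\theta)$, $m_S$ and $Z_\alpha$ are therefore positive and finite $\mathbf P$-almost surely.

We measure error by the Rényi divergence of order $1-\rho$,
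$$R_\rho(q\|p)=-\frac1\rho\ln\int q^{1-\rho}p^\rho\,d\lambda,\qquad 0<\rho<1 .$$
It is non-negative, non-increasing in $\rho$ and additive over independent components. It dominates $(1-\rho)D_\rho$, where $D_\rho$ is the divergence used in [15]. The squared Hellinger distance $H^2=\int(\sqrt p-\sqrt q)^2d\lambda$ satisfies
$$H^2=2(1-e^{-R_{1/2}/2})\le R_{1/2}\le \mathbf{KL}. \tag{1}$$
The risk of the $\alpha$-posterior at $\theta$ is
$$\mathcal R_n^{\alpha,\rho}(\theta)=\mathbf E_\theta\int R_\rho(p_\theta\|p_\tau)\,\pi_n^\alpha(d\tau).$$

Our benchmark is the learning curve of the standard Bayesian method,
$$r_j=\mathbf E\,\mathbf{KL}\Big(p_\theta\,\Big\|\int p_\tau\,\pi^1_j(d\tau)\Big).$$
This is the smallest average KL-risk of any density estimator based on $j$ observations, so it is non-increasing in $j$. The sum $I_k=r_0+\dots+r_{k-1}$ is the mutual information between $\theta$ and $X_1,\dots,X_k$; see [8].

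Given the data, $\theta$ and a draw $\tau$ from $\pi_n^1$ are i.i.d. Hence the conditional mean of $H^2(p_\theta,p_\tau)$ is twice the posterior variance of $\sqrt{p_\tau}$ in $L^2(\lambda)$. Bounding this variance by the mean squared distance to the square root of the predictive density gives
$$\mathbf E\int H^2(p_\theta,p_\tau)\,\pi_n^1(d\tau)\le 2r_n. \tag{2}$$

This symmetry is lost when $\alpha<1$. We replace it by a relation between the tempered likelihood and ordinary likelihoods of subsamples. Below, $\operatorname{avg}_S$ is the average over all subsets $S$ of size $k$.

**Proposition 2.1** *Let $\alpha\in(0,1)$, let $0\le k<\alpha n$ be an integer, and put $\gamma=(\alpha n-k)/(n-k)$. For every measurable $f\ge0$ on $\Gamma$,*
$$\int fL^\alpha d\pi\le\prod_{|S|=k}\Big(\int fL_SL_{S^c}^\gamma\,d\pi\Big)^{1/\binom nk}.$$

*Proof.* Each index lies in a fraction $k/n$ of the subsets, and $k/n+\gamma(1-k/n)=\alpha$. So $L^\alpha$ is the geometric mean of the functions $L_SL_{S^c}^\gamma$. Apply Hölder's inequality. $\square$

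The reading of a fractional likelihood as a geometric mean of training-sample likelihoods comes from the literature on fractional Bayes factors [5, 13]. Using part of the sample to form a prior is familiar in PAC-Bayes analysis [2]. Here we take subsamples of size less than $\alpha n$, and use the leftover power $\gamma$ to control the risk.

## 3 Comparison bounds under the prior

The next lemma isolates the effect of tempering in the single quantity
$$V=\frac{d\pi_n^\alpha}{d\pi_n^1}(\theta)=\frac{L(\theta)^{\alpha-1}m}{Z_\alpha},$$
the ratio of the two posteriors at the true parameter. Its proof applies the exponential moment argument of [15] conditionally on each subsample.

**Lemma 3.1** *Under the notation of Proposition 2.1, for $\pi$-almost every $\theta$ there are random variables $W_S\ge0$ with $\mathbf E_\theta W_S\le1$ such that, $\mathbf P_\theta$-almost surely,*
$$(\alpha n-k)\int R_\gamma(p_\theta\|p_\tau)\,\pi_n^\alpha(d\tau)\le\operatorname{avg}_S\Big[\ln W_S+\ln\frac{V\,m_S\,L_{S^c}(\theta)}{m}\Big].$$

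*Proof.* Put $h(\tau)=\int p_\theta^{1-\gamma}p_\tau^\gamma\,d\lambda$. If $h(\tau)=0$, then $L(\tau)=0$ almost surely. By Fubini's theorem, $\pi_n^\alpha\{h=0\}=0$ almost surely. Let $f=h^{-(n-k)}$ on $\{h>0\}$ and $f=0$ elsewhere. On $\{h>0\}$ we have $\ln f(\tau)=(\alpha n-k)R_\gamma(p_\theta\|p_\tau)$. Define
$$W_S=\frac1{m_S}\int f(\tau)L_S(\tau)\Big(\frac{L_{S^c}(\tau)}{L_{S^c}(\theta)}\Big)^\gamma\pi(d\tau).$$
Integrating first over the observations in $S^c$ shows that $\mathbf E_\theta W_S\le1$.

By Jensen's inequality and Proposition 2.1, the left-hand side of the lemma is at most
$$\ln\int f\,d\pi_n^\alpha\le\operatorname{avg}_S\big[\ln W_S+\ln m_S+\gamma\ln L_{S^c}(\theta)\big]-\ln Z_\alpha .$$
Finally, $(1-\gamma)(1-k/n)=1-\alpha$, so
$$\gamma\operatorname{avg}_S\ln L_{S^c}(\theta)=\operatorname{avg}_S\ln L_{S^c}(\theta)+(\alpha-1)\ln L(\theta).$$
Substituting this gives the claim. $\square$

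For $\alpha,\rho\in(0,1)$ define
$$\beta_0=\max\Big(0,\frac{\alpha-\rho}{1-\rho}\Big)<\alpha .$$
For $0\le k<\alpha n$, the condition $k\ge\beta_0n$ is equivalent to $\gamma\le\rho$. For the choice $\rho=\alpha$ made in [15], it is no restriction.

**Theorem 3.1 (Comparison Bound)** *Let $\alpha,\rho\in(0,1)$ and let $k$ be an integer with $\beta_0n\le k<\alpha n$. For $k\le j<n$ let $\hat p_j$ be any density estimator based on $j$ observations, and put*
$$K(\theta)=\sum_{j=k}^{n-1}\mathbf E_\theta\,\mathbf{KL}(p_\theta\|\hat p_j).$$
*Then for every prior $\pi$,*
$$\mathbf E_\pi\exp\big[(\alpha n-k)\,\mathcal R_n^{\alpha,\rho}(\theta)-K(\theta)\big]\le1, \tag{3}$$
*where the integrand is zero when $K(\theta)=\infty$. In particular, for every $t>0$ and all $\theta$ outside a set of prior mass at most $e^{-t}$,*
$$\mathcal R_n^{\alpha,\rho}(\theta)\le\frac{K(\theta)+t}{\alpha n-k}. \tag{4}$$

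*Proof.* Since $R_\rho\le R_\gamma$, we may take $\rho=\gamma$. For each $S$, reorder the sample as $X'_1,\dots,X'_n$, listing first the observations in $S$ and then those in $S^c$, each in increasing order of index. Let
$$G_S=\prod_{j=k}^{n-1}\hat p_j(X'_{j+1}\mid X'_1,\dots,X'_j),\qquad T_S=\frac{m_SG_S}{m}.$$
The numerator of $T_S$ is a probability density on $\mathcal X^n$, so $\mathbf ET_S\le1$. Given the sample, $\theta$ has law $\pi_n^1$, so $V$ has conditional mean one. As $T_S$ depends only on the sample,
$$\mathbf E_\pi\mathbf E_\theta[VT_S]\le1. \tag{5}$$

Fix $\theta$ for which Lemma 3.1 holds and both $K(\theta)$ and $\mathbf E_\theta[VT_S]$ are finite. The latter does not depend on $S$, by exchangeability. The bracket in Lemma 3.1 equals
$$\ln W_S+\ln(VT_S)+\ln\frac{L_{S^c}(\theta)}{G_S}.$$
The last term is integrable with mean $K(\theta)$. Taking expectations, and applying Jensen's inequality to the first two terms, gives
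$$(\alpha n-k)\,\mathcal R_n^{\alpha,\gamma}(\theta)\le\ln\mathbf E_\theta[VT_S]+K(\theta).$$
Now (3) follows from (5), and (4) from Markov's inequality. $\square$

**Corollary 3.1** *For every prior and every integer $k$ with $\beta_0n\le k<\alpha n$,*
$$\mathbf E_\pi\mathcal R_n^{\alpha,\rho}(\theta)\le\frac{r_k+\dots+r_{n-1}}{\alpha n-k}. \tag{6}$$
*The numerator is $I_n-I_k$ when $I_k$ is finite. If $\frac12\le\alpha<1$ and $(2\alpha-1)n$ is an integer, then*
$$\mathbf E\int H^2(p_\theta,p_\tau)\,\pi_n^\alpha(d\tau)\le2\,r_{(2\alpha-1)n}. \tag{7}$$

*Proof.* We may assume that the numerator is finite. Take $\hat p_j$ to be the Bayesian predictive density and apply Jensen's inequality to (3). For (7), take $\rho=\frac12$ and $k=(2\alpha-1)n$, and use (1) and the monotonicity of $r_j$. $\square$

Inequality (7) is the guarantee (2) of the standard posterior, with the same constant, at a smaller sample size.

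We now compare these results with earlier ones. In our notation, the argument of [15] gives
$$\mathcal R_n^{\alpha,\alpha}(\theta)\le-\frac1{\alpha n}\ln\int e^{-\alpha n\mathbf{KL}(p_\theta\|p_\tau)}\pi(d\tau).$$
This holds at every $\theta$, whereas (4) allows a small exceptional set. On the other hand, it carries a factor $\ln n$ in parametric problems, and a factor $1/(1-\alpha)$ after conversion to Hellinger distance. It is also infinite when all KL-balls have prior mass zero, as for a non-atomic prior on the translates of a compactly supported density. The logarithm is removed in [9, 17] by localization, under further conditions on the prior and the model. In [16], Gibbs posteriors are compared with arbitrary estimators by matching localized upper and lower bounds in particular problems. Theorem 3.1 makes such a comparison directly, with no condition on the prior or the model. The inequality $\mathbf ET_S\le1$ used in its proof is the basis of the no-hypercompression inequality of coding theory [7].

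Here are two illustrations. Suppose that some sequence of estimators has KL-risk $O(n^{-b(\theta)})$ at each $\theta$, with $0<b(\theta)<1$. Use (4) with $k=\lceil\beta n\rceil$ for some $\beta\in(\beta_0,\alpha)$ and with $t=2\ln n$. The Borel–Cantelli lemma shows that for every prior, the $\alpha$-posterior has Rényi risk $O(n^{-b(\theta)})$ at almost every $\theta$.

Next let $p_\theta=N(\theta,\mathrm{Id})$ on $\mathbb R^d$. The estimator $N(\bar X_j,(1+1/j)\mathrm{Id})$ has KL-risk $\frac d2\ln(1+1/j)$. Take $n$ even, $\alpha=\frac34$, $\rho=\frac12$ and $k=n/2$. For an arbitrary prior on $\mathbb R^d$, however singular or spread out,
$$\mathbf E_\theta\int\|\tau-\theta\|^2\,\pi_n^{3/4}(d\tau)\le\frac{8d\ln2+16t}{n}$$
outside a set of prior mass $e^{-t}$.

## 4 The exact price of tempering

We show that (6) cannot be asymptotically improved for any shape of the learning curve. Fix a scale $\kappa_n\to\infty$ and a continuous, concave, non-decreasing function $\iota$ on $[0,1]$ with $\iota(0)=0$. Consider a sequence of families and priors, which may change with $n$. We say that it has *information profile* $\iota$ if
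$$\max_{0\le k\le n}\big|I_k/\kappa_n-\iota(k/n)\big|\to0. \tag{8}$$
Since $I_k$ is always concave and non-decreasing, these are the only possible continuous profiles.

**Theorem 4.1** *Let $\alpha,\rho\in(0,1)$ and*
$$\sigma=\inf_{\beta_0\le\beta<\alpha}\frac{\iota(1)-\iota(\beta)}{\alpha-\beta}.$$
*Every sequence with information profile $\iota$ satisfies*
$$\limsup_n\frac n{\kappa_n}\,\mathbf E_\pi\mathcal R_n^{\alpha,\rho}(\theta)\le\sigma .$$
*There is such a sequence, with finite sample spaces and finite parameter sets, for which the limit exists and equals $\sigma$. If $\rho=\frac12$ and $\kappa_n=o(n)$, both claims also hold with $H^2$ in place of $R_{1/2}$.*

*Proof.* The upper bound is (6) with $k=\lceil\beta n\rceil$.

For the lower bound, write $\kappa=\kappa_n$. Piecewise linear interpolants approximate $\iota$ uniformly from below and agree with it at $1$, so their values of $\sigma$ are no smaller. By a diagonal argument, it therefore suffices to treat a piecewise linear $\iota$ and to find, for each $\eta\in(0,1)$, a sequence with two properties:

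- the maximum in (8) has upper limit at most $C\eta$, where $C$ depends only on $\alpha$ and $\iota(1)$;
- the normalized risk has lower limit at least $(1-\eta)\sigma$.

*Step 1: splitting the profile.* Let $\varphi(\beta)=(\iota(1)-\iota(\beta))/(\alpha-\beta)$, and for $s\ge0$ let
$$F(s)=\min_{0\le\beta\le1}\big[\iota(1)-\iota(\beta)-s(\alpha-\beta)\big]\le\iota(1).$$
We claim that there are $s,z\ge0$ with
$$(1-\alpha)z\le F(s),\qquad s+z\,\frac{1-\rho}\rho\ge\sigma. \tag{9}$$
Let $s_0=\inf_{[0,\alpha)}\varphi$. If $s_0=\sigma$, then $F(\sigma)\ge0$, and we take $s=\sigma$, $z=0$.

Otherwise $\beta_0>0$ and $s_0=\varphi(\beta_*)$ for some $\beta_*<\beta_0$. Let $s$ be the right derivative of $\iota$ at $\beta_0$. Concavity and $\varphi(\beta_0)\ge\varphi(\beta_*)$ give
$$s\le\frac{\iota(\beta_0)-\iota(\beta_*)}{\beta_0-\beta_*}\le s_0\le\varphi(\beta_0).$$
The minimum defining $F(s)$ is attained at $\beta_0$, so $F(s)=(\alpha-\beta_0)(\varphi(\beta_0)-s)\ge0$. Take $z=F(s)/(1-\alpha)$. Since $\alpha-\beta_0=\rho(1-\alpha)/(1-\rho)$, we obtain $s+z(1-\rho)/\rho=\varphi(\beta_0)\ge\sigma$. This proves (9).

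Now put
$$\iota_1(t)=\int_0^t(\iota'-s)_+,\qquad\iota_2(t)=\eta t+\int_0^t\min(\iota',s).$$
Then $\iota_1(t)+\iota_2(t)=\iota(t)+\eta t$. Since $\iota_1(1)=\max_\beta[\iota(\beta)-s\beta]$, we have $\iota_2(1)=F(s)+\alpha s+\eta$. Both functions are concave, non-decreasing and piecewise linear, so
$$\iota_i(t)=\sum_{j\in J_i}a_j\min(t,t_j),\qquad a_j>0,\quad t_j\in[0,1],$$
for disjoint finite sets $J_1,J_2$ of positive integers. By adding a term with $t_j=0$ if necessary, we arrange that $\sum_{J_2}a_j=s+\eta$. It follows from (9) that
$$\sum_{j\in J_2}a_j(\alpha-t_j)+(1-\alpha)z\le-(1-\alpha)\eta. \tag{10}$$

*Step 2: the model.* An observation has independent components indexed by $J_1\cup J_2\cup\{0\}$. Put $a_0=z$ and
$$b_j=\frac{a_j\kappa}n,\qquad M_j=\lceil e^{\kappa a_jt_j}\rceil\quad(j\ne0),\qquad M_0=\lceil\kappa e^{\kappa z}\rceil .$$
Component $j$ takes values in $\{0,1\}^{M_j}$. Under its reference law, the coordinates are independent and equal one with probability $e^{-b_j}$. To *pin* coordinate $u$ is to condition it to equal one. This gives density $e^{b_j}x_u$ with respect to the reference law.

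A parameter of the first type pins one coordinate in each component of $J_1\cup J_2$. A parameter of the second type pins one coordinate in each component of $J_1\cup\{0\}$. All other components follow their reference laws. The prior chooses the first type with probability $1-\eta$ and the second with probability $\eta$. It then chooses the pinned coordinates independently and uniformly.

*Step 3: its information profile.* Consider one pinned component. After $k$ observations, the posterior of the pinned coordinate is uniform on the coordinates that were always one. Their number is $1+\mathrm{Bin}(M_j-1,e^{-kb_j})$. By Jensen's inequality, the information in this component is at least
$$\ln M_j-\ln(1+M_je^{-kb_j})\ge\min(\ln M_j,kb_j)-\ln2 .$$
It is at most $\min(\ln M_j,kb_j)$, because a pinned law has KL-divergence $b_j$ from the reference law. The type carries at most $\ln2$ nats. Hence, uniformly in $k\le n$,
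$$\Big|I_k/\kappa-\iota_1(k/n)-(1-\eta)\iota_2(k/n)\Big|\le\eta z+O(1/\kappa).$$
As $z\le\iota(1)/(1-\alpha)$ and $\iota_2(1)\le\iota(1)+1$, this gives the first required property.

*Step 4: its risk.* Suppose that $\theta$ is of the first type. Let $N_j$ count the coordinates of component $j$ that equal one in all $n$ observations. The $\alpha$-posterior odds of the first type against the second are
$$\frac{1-\eta}\eta\cdot\frac{\prod_{j\in J_2}e^{\alpha\kappa a_j}N_j/M_j}{e^{\alpha\kappa z}N_0/M_0}.$$
For $j\in J_2$ we have $\mathbf E_\theta N_j/M_j\le1/M_j+e^{-\kappa a_j}\le2e^{-\kappa a_jt_j}$. The variable $N_0$ is $\mathrm{Bin}(M_0,e^{-\kappa z})$, with mean at least $\kappa$. So $N_0/M_0\ge\frac12e^{-\kappa z}$ with probability tending to one. By (10), the odds are $O_P(e^{-(1-\alpha)\eta\kappa})$, and the $\alpha$-posterior concentrates on the second type.

Let $\tau$ be of the second type. A component $j\in J_2$ contributes $b_j$ to $R_\rho(p_\theta\|p_\tau)$, and component $0$ contributes $b_0(1-\rho)/\rho$. Thus (9) gives $R_\rho(p_\theta\|p_\tau)\ge\sigma\kappa/n$. The first type has prior probability $1-\eta$, which proves the second required property. The Hellinger version follows from (1). $\square$

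Two profiles show what the formula means. In both we take $\rho=\frac12$ and $\kappa_n=o(n)$.

Let $\iota(t)=\min(t,t_0)$ with $t_0<1$, so that learning is essentially complete after $t_0n$ observations. Then $r_n=o(\kappa_n/n)$, and by (2) the Hellinger risk of the standard posterior is negligible on this scale. For the $\alpha$-posterior, $\sigma=0$ if $t_0<\alpha$, while $\sigma\ge1$ if $t_0\ge\alpha$. The effective sample size $\alpha n$, which appears in contraction bounds such as those of [10], is therefore an exact worst-case threshold.

Now let $\iota(t)=t$ and $\alpha<\frac12$. Then $\sigma=1/\alpha$. By (2) and $r_k\le I_k/k$, the standard posterior based on only $\lfloor\alpha n\rfloor$ observations has normalized Hellinger risk at most $2+o(1)$. So strong tempering can be much worse than discarding the corresponding share of the data.

## 5 Doob's theorem for generalized posteriors

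Put $A_\epsilon=\{\tau:H^2(p_\theta,p_\tau)\ge\epsilon\}$. A posterior is *consistent* at $p_\theta$ if, for each $\epsilon>0$, its mass on $A_\epsilon$ tends to zero $\mathbf P_\theta$-almost surely. Doob's theorem, in its form for densities [6, 11], states that for every prior the standard posterior is consistent at $\pi$-almost every $\theta$.

Fix $\alpha<1$. We call $\theta$ *robust* for $\pi$ if the $\alpha$-posterior is consistent at $p_\theta$ for every prior $\pi'\ge c'\pi$, where $c'>0$ and $\pi'$ may live on a larger family. This is the insensitivity to additional prior structure that [14, 15] obtain from the mass of KL-balls. At almost every $\theta$ it is decided by a single divergence, taken from the prior mean $\bar p=\int p_\tau\,\pi(d\tau)$.

**Theorem 5.1** *Let $\pi$ be any prior.*

*(a) For $\pi$-almost every $\theta$ with $\mathbf{KL}(p_\theta\|\bar p)<\infty$, and for all $\epsilon>0$ and $a\in(0,1)$,*
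$$\sup_{a\le\alpha\le1}\pi_n^\alpha(A_\epsilon)\to0\qquad\mathbf P_\theta\text{-almost surely}.$$
*Moreover, almost every such $\theta$ is robust for every $\alpha\in(0,1)$.*

*(b) Suppose that $\mathbf{KL}(p_\theta\|\bar p)=\infty$. Let $f$ be any density with $\mathbf{KL}(p_\theta\|f)<\infty$, and let $\alpha\in(0,1]$. Under the prior $\frac12(\pi+\delta_f)$, the $\alpha$-posterior mass of $f$ has upper limit one, $\mathbf P_\theta$-almost surely. In particular, $\theta$ is not robust.*

*Proof.* (a) We first find a countable set $\mathcal G$ of densities such that $\inf_{g\in\mathcal G}\mathbf{KL}(p\|g)=0$ whenever $\mathbf{KL}(p\|\bar p)<\infty$. Take increasing finite partitions that generate the $\sigma$-field of $\mathcal X$. Let $u_j$ be the conditional expectation of $u=p/\bar p$ on the $j$-th partition under $\bar p$. By martingale convergence and Fatou's lemma,
$$\mathbf{KL}(p\|u_j\bar p)=\int(u\ln u-u_j\ln u_j)\,\bar p\,d\lambda\to0 .$$
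So we may let $\mathcal G$ consist of the densities obtained from $\bar p$ by reassigning rational probabilities to the non-null cells of one of these partitions.

For $g\in\mathcal G$ and rational $\delta>0$, put $t_n=e^{n\delta}\prod_{i\le n}g(X_i)$. The ratio $\prod_ig(X_i)/m$ has $\mathbf P$-mean at most one. By the Borel–Cantelli lemma, almost surely $t_n\le n^2e^{n\delta}m$ for all large $n$.

Let $E_N$ be the event, under $\mathbf P$, that $L(\theta)\le t_n$ for all $n\ge N$. For $n\ge N$,
$$\pi_n^1\{L\le t_n\}\ge\mathbf P(E_N\mid X_1,\dots,X_n)\to\mathbf P(E_N\mid X_1,X_2,\dots),$$
and the limit is positive almost surely on $E_N$. If $\mathbf{KL}(p_\theta\|g)<\delta$, the strong law of large numbers shows that some $E_N$ occurs.

There are only countably many triples $(g,\delta,N)$. Hence the following holds $\mathbf P_\theta$-almost surely, for almost every $\theta$ with $\mathbf{KL}(p_\theta\|\bar p)<\infty$. For each rational $\delta>0$ there are $c>0$ and numbers $t_n$ such that, for all large $n$,
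$$L(\theta)\le t_n\le n^2e^{n\delta}m,\qquad\pi_n^1\{L\le t_n\}\ge c. \tag{11}$$
Restricting the integral to $\{L\le t_n\}$ then gives
$$Z_\alpha\ge c\,t_n^{\alpha-1}m\qquad\text{for all }\alpha\in(0,1]. \tag{12}$$

For a prior $\pi'$ and $a\in(0,1)$, let $Q_n(a)=\int_{A_\epsilon}(L/L(\theta))^a\,d\pi'$, and put $a_*=\min(a,1-a)$. On $A_\epsilon$, Hölder's inequality gives
$$\int p_\theta^{1-a}p_\tau^a\,d\lambda\le(1-\epsilon/2)^{2a_*}\le e^{-a_*\epsilon}.$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely $Q_n(a)\le n^2e^{-na_*\epsilon}$ for all large $n$. Choosing $\delta<a_*\epsilon$ in (11), we obtain
$$(t_n/m)\,Q_n(a)\to0 .$$

If $\pi'\ge c'\pi$, then by (11) and (12) its $a$-posterior gives $A_\epsilon$ mass at most $(t_n/m)Q_n(a)/(cc')$. This proves robustness.

For the uniform claim, take $\pi'=\pi$ and apply the inequality $x^\alpha\le x+x^a$, valid for $a\le\alpha\le1$, to $x=L/t_n$. Together with (11) and (12), it yields
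$$\sup_{a\le\alpha\le1}\pi_n^\alpha(A_\epsilon)\le\frac1c\Big[\pi_n^1(A_\epsilon)+\frac{t_n}m\,Q_n(a)\Big].$$
The first term tends to zero by Doob's theorem.

(b) Fix $C>\mathbf{KL}(p_\theta\|f)$. The events $F_n=\{p_\theta(X_n)>e^{2Cn}\bar p(X_n)\}$ are independent under $\mathbf P_\theta$. Their probabilities have infinite sum, since $\mathbf E_\theta\ln_+(p_\theta/\bar p)=\infty$. So infinitely many of them occur, almost surely. On the other hand,
$$\mathbf P_\theta\big(F_n,\ m\ge e^{-Cn}L(\theta)\big)\le e^{Cn}\int_{F_n}m\,d\lambda^n=e^{Cn}\int_{\{p_\theta>e^{2Cn}\bar p\}}\bar p\,d\lambda\le e^{-Cn},$$
which is summable. Hence $m<e^{-Cn}L(\theta)$ infinitely often. By the strong law, $m/\prod_if(X_i)\to0$ along these times. Since $Z_\alpha\le m^\alpha$, the mass of $f$ tends to one along them. Taking $f=\frac12(p_\theta+\bar p)$ shows that $\theta$ is not robust. $\square$

The condition in (a) is mild. It holds for almost every $\theta$ as soon as $\mathbf{KL}(p_\theta\|g)<\infty$ almost surely for one fixed density $g$, because $\mathbf E[g(X_1)/\bar p(X_1)]\le1$. This covers every prior on bounded densities over a space of finite measure, even when all KL-balls have prior mass zero. The convergence in (a) is uniform in $\alpha$, so it also applies to any data-dependent power in $(0,1]$ that stays bounded away from zero.

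In (b), the added prior mass depends on $\theta$, so (b) does not yet show that Doob's theorem can fail. The next result does.

**Theorem 5.2** *Let $\psi:[0,\infty)\to[0,\infty)$ be concave and non-decreasing, with $\psi(t)/t\to0$ as $t\to\infty$. On a countable sample space there are a family $\{p_\theta\}$, a prior $\pi$ and a density $g$ with*
$$\mathbf E\,\psi\Big(\ln_+\frac{p_\theta(X_1)}{g(X_1)}\Big)<\infty,$$
*such that for every $\theta\in\Gamma$:*

*(i) the standard posterior is consistent at $p_\theta$;*

*(ii) $\mathbf P_\theta$-almost surely, for all $\alpha\in(0,1)$, the integral $\int H^2(p_\theta,p_\tau)\,\pi_n^\alpha(d\tau)$ tends to its largest possible value $2$.*

*Proof.* Choose increasing integers $b_j\ge2^j$ with $\psi(b_j)\le2^{-j}b_j$. Let $B$ take the value $b_j$ with probability proportional to $1/b_j$. Then $\mathbf EB=\infty$ and $\mathbf E\psi(B)<\infty$. Let $C$ be independent of $B$, with $\mathbf P(C=c)=2^{-c}$ for $c\ge1$.

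For i.i.d. copies $(C_i,B_i)$, put $D_n(c)=\sum_{i\le n}B_i\mathbf 1(C_i=c)$. By the strong law, $D_n(c)/n\to\infty$ almost surely. So there are positive integers $n_{c,b}$ with
$$\mathbf P\big(D_n(c)\ge b^2n\text{ for all }n\ge n_{c,b}\big)\ge1-2^{-b}. \tag{13}$$
Given $(C,B)=(c,b)$, let $U$ be uniform on $\{1,\dots,2^bn_{c,b}^2\}$. We call $(C,B,U)$ an *address*.

*Repeated addresses are negligible.* Let $D'_n(c)$ be the part of the sum $D_n(c)$ due to indices whose address has occurred before. The probability that two of the first $n_{c,b}$ addresses coincide and have the form $(c,b,\cdot)$ is at most $2^{-b}$. Fix $c$. By the Borel–Cantelli lemma, there is almost surely a $\bar b$ such that, for all $b\ge\bar b$, no such coincidence occurs and the event in (13) holds.

If an address $(c,b,\cdot)$ with $b\ge\bar b$ is repeated by time $n$, then $n>n_{c,b}$, and hence $b\le\sqrt{D_n(c)/n}$. Therefore, almost surely and for every $c$,
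$$D'_n(c)\le n\max\big(\bar b,\sqrt{D_n(c)/n}\big)=o(D_n(c)). \tag{14}$$

*The model.* A parameter $\theta=(l,v)$ consists of a level $l\ge1$ and a table $v$, which stores a word $v_{c,b,u}\in\{0,1\}^b$ at each address. Under the prior, level $l$ has probability $2^{-l}$, and the stored words are uniform and independent of each other and of the level.

An observation consists of an address $(C,B,U)$, a word $\xi\in\{0,1\}^B$, and an independent integer $Y$ that is uniform on $\{1,\dots,l\}$. If $C\ge l$, then $\xi=v_{C,B,U}$. If $C<l$, then $\xi$ is drawn uniformly.

Let $g$ have the same law of addresses, uniform words, and an independent $Y$ that equals $y$ with probability $2^{-y}$. Then $p_\theta/g\le2^{B+l}$. Since $\psi$ is subadditive, the moment in the theorem is at most $\mathbf E\psi(B)+\mathbf E\psi(l)<\infty$.

*Claim (i).* Every level has positive prior mass, so by Doob's theorem it contains a point of consistency. Add a fixed table, modulo two, to the table of every parameter, and add its entry at the observed address to every observed word. This preserves the prior, the likelihoods and all Hellinger distances. These maps act transitively on each level, so every parameter is a point of consistency.

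*Claim (ii).* Let the true level is $l$. Levels below $l$ have likelihood zero once $Y=l$ has been observed. For $j\ge l$, the $\alpha$-posterior mass of level $j$ is proportional to
$$w_j=2^{-j}\,j^{-\alpha n}\prod_{c<j}2^{-\alpha D_n(c)}\prod_{c\ge j}2^{-(D_n(c)-D'_n(c))}.$$
The last product is the prior probability that the table agrees with the words observed in the classes $c\ge j$. By (14) and $D_n(j)/n\to\infty$,
$$\log_2\frac{w_{j+1}}{w_j}=(1-\alpha)D_n(j)-D'_n(j)-\alpha n\log_2\Big(1+\frac1j\Big)-1\to\infty .$$
This holds on a single event of probability one, for all $j\ge l$ and all $\alpha<1$. On that event the mass of every fixed level tends to zero. If $\tau$ has level $j\ge l$, comparing the laws of $Y$ gives $H^2(p_\theta,p_\tau)\ge2-2\sqrt{l/j}$. The claim follows. $\square$

The mechanism is the reverse of that in [3]. There, the standard posterior is misled by densities that fit noise as though it were structure. Here, the $\alpha$-posterior is misled by densities that treat structure as noise. A stored word of length $b$ costs $b$ bits of prior mass, and this cost is not tempered. Calling the same word noise costs only $\alpha b$ bits. The example also shows that the KL learning curve in (7) cannot be replaced by the Hellinger risk of the standard posterior, which here tends to zero.

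## 6 Conclusion

We studied $\alpha$-posteriors in the situation that most favors the standard Bayesian method, where the true parameter is typical under the prior. Writing the tempered likelihood as a geometric mean over subsamples gave a risk bound that holds for every prior and involves no prior mass or entropy condition. Among priors with a given information profile, the worst asymptotic value of the average risk is exactly
$$\frac{\kappa_n}n\,\inf_{\beta_0\le\beta<\alpha}\frac{\iota(1)-\iota(\beta)}{\alpha-\beta}.$$
This is a worst-case statement, and a particular prior may lose less.

These results support the recommendation of [15] and also mark its limit. When one observation carries finite information about the parameter, tempering keeps Doob's theorem, and for $\alpha\ge\frac12$ it keeps the Bayesian guarantee (2) at sample size $(2\alpha-1)n$. When that information is infinite, even by an arbitrarily small margin, every power $\alpha<1$ can turn an everywhere consistent posterior into one that is consistent nowhere.
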